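# Consistent Linear Model Selection Without Moments: Exact Worst-Case Overfitting Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the finite variance assumption can be relaxed in model selection by penalized least squares. The errors are iid, the true model has bounded size, every model has an intercept, and the error scale is estimated from the full model. We bound the overfitting probability for every error distribution and every design. For nested candidates and a diverging subexponential penalty, the bound is asymptotically attained. With $n^\theta$ nested candidates, $0<\theta<1$, the overfitting probability of BIC tends to zero uniformly over designs if and only if the errors are in the domain of attraction of the normal law. For Cauchy errors its supremum over designs tends to $\theta/\pi$.

*Key Words:* BIC; Domain of attraction; Feller class; Infinite variance; Least favorable design.

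## 1 Introduction

Let the responses follow the linear model
$$\mathbf y_n=\boldsymbol\mu_n+\mathbf e_n,\qquad \boldsymbol\mu_n=\beta_0\mathbf 1+\mathbf X_n\boldsymbol\beta_n, \tag{1}$$
where $e_1,\dots,e_n$ are iid with a fixed nondegenerate distribution $F$. The $n\times p_n$ design $\mathbf X_n$ is nonrandom and may change with $n$, and $(\mathbf 1,\mathbf X_n)$ has rank $p_n+1<n$. Since $F$ need not have a mean, the intercept is kept in all models.

For $\alpha\subset\{1,\dots,p_n\}$, let $\mathbf M_n(\alpha)$ project onto the span of $\mathbf 1$ and the columns in $\alpha$, and let $RSS_n(\alpha)=\|\mathbf y_n-\mathbf M_n(\alpha)\mathbf y_n\|^2$. Let $\hat\sigma^2$ be the residual mean square of the full model, on $\nu_n=n-1-p_n$ degrees of freedom. From a class $\mathcal A_n$ of candidates we select a minimizer $\hat\alpha_n$ of
$$T_n(\alpha)=RSS_n(\alpha)+\lambda_n|\alpha|\hat\sigma^2, \tag{2}$$
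with ties going to the smaller model. The choice $\lambda_n=\log n$ gives BIC (Schwarz, 1978). The true model $\alpha_n^c$ is the support of $\boldsymbol\beta_n$, and consistency means $P(\hat\alpha_n=\alpha_n^c)\to1$.

Consistency of (2) with growing $p_n$ has been studied under moment or tail conditions by Shao (1997) and Kim, Kwon and Choi (2012), among others. Zheng and Loh (1997) assume only finite variance, but need $p_n/n\to0$ and a penalty that diverges faster than $p_n$. Zhao and Kulasekera (2006), ZK below, drop the condition $p_n/n\to0$. They show that under finite variance overfitting is avoided once $\lambda_n$ dominates a harmonic sum $H_n$ determined by $\mathcal A_n$. For nested models $H_n$ is about $\log p_n$, so BIC with polynomially many covariates just misses this condition. They cover BIC by assuming a fourth moment.

The minimizer of (2) does not change when the responses are rescaled, so it is natural to ask what finite variance contributes to ZK's theorem. We obtain the following answers for nested models, and Section 2 states them for more general classes.

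* If $p_n/n\to0$, ZK's condition $H_n/\lambda_n\to0$ prevents overfitting for every $F$. For subexponential penalties, both conditions are necessary for this conclusion, and we find the exact worst-case probability when they fail.
* If $p_n/n$ stays away from $0$ and $1$, ZK's condition is sufficient exactly for the distributions in the Feller class.
* If $\lambda_n$ is proportional to $H_n\to\infty$ and $p_n/n$ stays away from $1$, overfitting is avoided on all designs exactly for the domain of attraction of the normal law. When also $p_n/n\to0$, we find the limiting worst-case probability for every regularly varying tail of index below 2.

We know of no earlier results of this kind for infinite variance. Knight (1989) proved that even AIC is consistent for infinite variance autoregressions, where the regressors share the heavy tails of the errors. Fixed designs turn out to behave quite differently. Our characterization of BIC parallels those of O'Brien (1980) for negligibility of the largest summand and of Giné, Götze and Mason (1997) for the $t$ statistic. Lei and Bickel (2021) and Wen, Wang and Wang (2022) construct new tests of a regression coefficient that are valid for exchangeable errors, whereas we study the unmodified criterion (2).

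## 2 Main Results

The first assumption is in force throughout.

**Assumption 1.** The true model and the full model belong to $\mathcal A_n$. The size $r_n=|\alpha_n^c|$ is bounded and less than $p_n$, and $\lambda_n\to\infty$.

Let $\mathcal D_n=\{\alpha\in\mathcal A_n:|\alpha|>r_n\}$. For $j\notin\alpha_n^c$ put $k_j=\min\{|\alpha|-r_n: j\in\alpha\in\mathcal D_n\}$. This is the least number of extra parameters needed to bring in covariate $j$. Let $N(k)$ count the $j\notin\alpha_n^c$ with $k_j\le k$, and set
$$H_n=\sum_{j\notin\alpha_n^c}\frac1{k_j},\qquad d_n=\max_{k\ge1}\frac{N(k)}k,\qquad \gamma_n=\frac{p_n}{n-1}.$$
Then $1\le d_n\le H_n$. If $r_n=0$, $H_n$ is the sum in condition (5) of ZK. In general it is at most $r_n+1$ times that sum.

**Assumption 2.** Every member of $\mathcal D_n$ contains $\alpha_n^c$.

**Assumption 3.** $d_n/\lambda_n\to0$.

Nested classes satisfy both. Assumption 2 is used only for lower bounds, and it holds for every class when $r_n=0$.

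Define the overfitting event and its worst-case probability by
$$\mathcal O_n=\Big\{\min_{\alpha\in\mathcal D_n}T_n(\alpha)<T_n(\alpha_n^c)\Big\},\qquad Q_n(F)=\sup P(\mathcal O_n).$$
The supremum is over all designs and all coefficients with support $\alpha_n^c$.

We first dispose of underfitting. Let $V_n$ be the sample variance of the errors, and let $K_n$ count the covariates that occur in candidates of size at most $r_n$. Let $\Delta_n$ be the minimum of $\|\boldsymbol\mu_n-\mathbf M_n(\alpha)\boldsymbol\mu_n\|^2$ over those candidates other than $\alpha_n^c$, with $\min\emptyset=\infty$. All proofs are in the Appendix.

**Lemma 1.** *If $(\lambda_n+K_n)V_n/\Delta_n\to0$ in probability, then $P(\hat\alpha_n\ne\alpha_n^c)=P(\mathcal O_n)+o(1)$.*

This is the analogue of ZK's signal condition (9), with $V_n$ in place of the variance. It holds on any design if the coefficients are large enough. Thus $Q_n(F)\to0$ is equivalent to consistency for all designs and all signals that satisfy it.

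**Theorem 2.** *For every $F$ and every $n$,*
$$Q_n(F)\le Q_n^*:=\min\Big\{1,\ \gamma_n+(1-\gamma_n)\frac{H_n}{\lambda_n}\Big\}. \tag{3}$$
*The same bound holds for arbitrary exchangeable errors.*

One fixed distribution shows that (3) is sharp. Let $F_0$ be the law of $\pm\exp(1/U)$, where $U$ is uniform on $(0,1)$ and the sign is fair and independent of $U$.

**Theorem 3.** *Suppose Assumption 2 holds and $\log\lambda_n=o(n)$. Then $Q_n(F_0)\ge Q_n^*/2-o(1)$. Hence $Q_n(F)\to0$ for all $F$ if and only if*
$$p_n/n\to0\quad\text{and}\quad H_n/\lambda_n\to0.$$
*If in addition $\gamma_n\to0$ or Assumption 3 holds, then $Q_n(F_0)=Q_n^*+o(1)$.*

**Remark 1.** Theorem 2 combines the weighted quadratic form from ZK's Lemma 1 with the permutation moments of Pitman (1937). Theorem 3 uses the dominance of the largest term under slowly varying tails (Darling, 1952). Its disjoint blocks of harmonic sizes resemble the extremal configuration in Hommel's (1983) inequality for multiple tests.

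So the condition $p_n/n\to0$, which ZK removed, returns when nothing is known about $F$. To see which distributions need it, define for large $x$
$$\ell(x)=E[e_1^2;|e_1|\le x],\qquad \rho(x)=\frac{x^2P(|e_1|>x)}{\ell(x)},\qquad G(x)=E\min(1,e_1^2/x^2).$$
The *Feller class* (Feller, 1967) is defined by $\limsup_{x\to\infty}\rho(x)<\infty$. It contains all domains of attraction of stable laws. By Lévy's criterion, $F$ is in the *domain of attraction of the normal law* exactly when $\rho(x)\to0$.

The next lemma keeps $\hat\sigma^2$ from being too small, whatever the design.

**Lemma 4.** *For every $F$ there is $c>0$ such that, for all $n$, all $x\ge1$ and all orthogonal projections $\mathbf A$ of rank $\nu$ in $\mathbb R^n$,*
$$P(\|\mathbf A\mathbf e_n\|\le x)\le2\exp\{-c\,\nu^2G(x)/n\}.$$

**Theorem 5.** *Suppose $\limsup\gamma_n<1$.*

*(a) If $F$ is in the Feller class and $H_n/\lambda_n\to0$, then $Q_n(F)\to0$.*

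*(b) If $F$ is not in the Feller class, Assumption 2 holds and $\liminf\gamma_n>0$, then $\limsup Q_n(F)>0$ for some penalty sequence with $H_n/\lambda_n\to0$.*

**Remark 2.** If we ask only that $\nu_n\to\infty$, finite variance cannot be weakened at all. Take $r_n=0$, let $\mathcal A_n$ consist of the empty and full models, and let the columns be the indicators of the first $p_n$ rows. Then $H_n=1$, and $\hat\sigma^2$ is the sample variance of the last $\nu_n+1$ errors. Infinite variance gives $V_n\to\infty$ in probability. If $\nu_n=\lambda_n\to\infty$ slowly enough, then $P(V_n>\lambda_n\hat\sigma^2)\to1$, and this event implies $\mathcal O_n$.

We now turn to the boundary of ZK's condition, where $\lambda_n$ has the order of $H_n$. Let $h_{ik}$ be the increase in the leverage of observation $i$ when all covariates with $k_j\le k$ are added to the true model. Put $g_i=\max_{k\ge1}h_{ik}/k$.

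**Lemma 6.** *We have $g_i\le1$ and $\sum_ig_i\le H_n$. Suppose $F$ is in the Feller class, Assumption 3 holds, $H_n=O(\lambda_n)$ and $\limsup\gamma_n<1$. Then for every sequence of designs and every $\epsilon\in(0,1)$,*
$$P(\mathcal O_n)\le P\Big(\max_ig_ie_i^2>(1-\epsilon)\lambda_n\hat\sigma^2\Big)+o(1).$$

At this scale, then, overfitting can be traced to a single observation. This is what makes exact answers possible.

**Theorem 7.** *Suppose Assumptions 2 and 3 hold, $\limsup\gamma_n<1$ and $H_n/\lambda_n\to\theta\in(0,\infty)$. Then $Q_n(F)\to0$ if and only if $F$ is in the domain of attraction of the normal law.*

For $0<a<2$ put $\zeta=a/2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let $W_l=\Gamma_l^{-1/\zeta}/\sum_i\Gamma_i^{-1/\zeta}$. Define
$$\psi_a(\theta)=\sup P\Big(\sup_lW_lS_l>1\Big),\qquad C_a=\frac{\sin\pi\zeta}{\pi\zeta}\,\zeta^\zeta(1-\zeta)^{1-\zeta}.$$
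The outer supremum is over iid sequences $S_l\ge0$, independent of $(W_l)$, with $ES_1\le\theta$.

**Theorem 8.** *Suppose Assumptions 2 and 3 hold, $\gamma_n\to0$ and $H_n/\lambda_n\to\theta\in(0,\infty)$. If $P(|e_1|>x)$ is regularly varying with index $-a$, $0<a<2$, then*
$$Q_n(F)\to\psi_a(\theta).$$
*Moreover $0<\psi_a(\theta)\le C_a\theta$, with equality on the right when $a\le1$ and $\theta\le2/(2-a)$.*

We do not have a closed form for $\psi_a(\theta)$ outside this range.

**Example 1.** For the nested models $\{1,\dots,i\}$, $0\le i\le p_n$, we have $d_n=1$ and $H_n=\log p_n+O(1)$. Take $p_n=\lfloor n^\theta\rfloor$ with $0<\theta<1$, and $\lambda_n=\log n$. Theorems 2, 3, 7 and 8 give the following.

| Error distribution | Worst-case overfitting probability of BIC |
|---|---|
| In the domain of attraction of the normal law (e.g. finite variance, or Student $t_2$) | tends to $0$ |
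| Any other | does not tend to $0$ |
| Cauchy | tends to $\theta/\pi$ |
| $F_0$ | tends to $\theta$, the largest possible limit |

For Cauchy errors an asymptotically least favorable design is a one-way layout. Its $k$th inactive covariate is the indicator of a group of about $n/(2k\log n)$ observations. These groups cover a fraction $\theta/2$ of the sample. The largest squared error exceeds the sum of all the others with limiting probability $2/\pi$, and the product is $\theta/\pi$.

**Example 2.** With only the empty and full models and $r_n=0$, $\mathcal O_n$ is the event that the overall $F$ statistic exceeds $\lambda_n$. Here $H_n=d_n=1$. If $p_n/n\to\gamma$, its worst-case probability under $F_0$ tends to $\gamma$ for every diverging subexponential critical value.

**Remark 3.** The table also holds for the criterion $n\log RSS_n(\alpha)+\lambda_n|\alpha|$. There a model of size $r_n+k$ wins when it reduces the residual sum of squares by more than $\{1-\exp(-\lambda_nk/n)\}RSS_n(\alpha_n^c)$. Since $p_n\lambda_n/n\to0$, (4) and (6) below show that this threshold is $(1+o_P(1))\lambda_nk\hat\sigma^2$, uniformly in $k$ and the design. The claim follows by comparison with the penalties $(1\pm\epsilon)\lambda_n$.

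## 3 Appendix

We often omit the subscript $n$, and write $q=p-r$ and $R=\nu\hat\sigma^2$. Upper bounds are proved along arbitrary sequences of designs and coefficients, so they apply to $Q_n(F)$.

Let $I_1,\dots,I_n$ list the indices by decreasing $|e_i|$, with ties broken at random. Let $\mathcal G$ be the $\sigma$-field generated by $(e_{I_1},\dots,e_{I_n})$. By exchangeability, $(I_l)$ is a uniform permutation independent of $\mathcal G$. If $\mathbf z$ is a uniform rearrangement of fixed numbers with mean $\bar z$ and sample variance $V_z$, then $\mathbf u'\mathbf z$ has mean $\bar z\sum u_i$ and variance $V_z\sum(u_i-\bar u)^2$. In particular,
$$E[(\mathbf u'\mathbf e)^2\mid\mathcal G]=\|\mathbf u\|^2V\qquad\text{for }\mathbf u\perp\mathbf 1. \tag{4}$$

Number the inactive covariates $1,\dots,q$ so that $k_1\le\dots\le k_q$. Apply the Gram–Schmidt process to $\mathbf 1$, then the active columns, then columns $1,\dots,q$. Let $\mathbf u_j$ be the unit vector produced by column $j$. For real $k\ge1$ put
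$$\mathbf P_k=\sum_{j\le q,\ k_j\le k}\mathbf u_j\mathbf u_j'.$$
This projection has rank $N(k)$ and diagonal entries $h_{ik}$, and it annihilates $\mathbf 1$ and $\boldsymbol\mu$.

If $\alpha\in\mathcal D_n$ has size $r+k$, the range of $\mathbf M(\alpha)$ lies in that of $\mathbf M(\alpha^c)+\mathbf P_k$. Hence $RSS(\alpha^c)-RSS(\alpha)\le\|\mathbf P_k\mathbf e\|^2$, and
$$\mathcal O_n\subset\{L>\lambda\hat\sigma^2\},\qquad L:=\max_{k\ge1}\frac{\|\mathbf P_k\mathbf e\|^2}k\le\sum_{j\le q}\frac{(\mathbf u_j'\mathbf e)^2}{k_j}. \tag{5}$$
We also have
$$(n-1)V=R+\sum_{j\le p}(\mathbf u_j'\mathbf e)^2. \tag{6}$$

### Proof of Lemma 1

Let $\boldsymbol\xi$ be the projection of $\mathbf e$ onto the span of the $K_n$ centered columns that occur in candidates of size at most $r$. For such a candidate, $RSS(\alpha)$ equals $\|(\mathbf I-\mathbf M(\alpha))(\boldsymbol\mu+\boldsymbol\xi)\|^2$ plus a term free of $\alpha$. So for $\alpha\ne\alpha^c$,
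$$T(\alpha)-T(\alpha^c)\ge(\sqrt\Delta-\|\boldsymbol\xi\|)_+^2-\|\boldsymbol\xi\|^2-r\lambda\hat\sigma^2.$$
By (4), $\|\boldsymbol\xi\|^2+r\lambda\hat\sigma^2$ has conditional mean $(K_n+r\lambda)V$, and is therefore $o_P(\Delta)$. With probability tending to one all these differences are positive. On that event $\hat\alpha\ne\alpha^c$ exactly when $\mathcal O_n$ occurs. $\square$

### Proof of Theorem 2

By (5) and (6), $\mathcal O_n$ implies
$$(n-1)V<\sum_{j\le p}(\mathbf u_j'\mathbf e)^2+\frac\nu\lambda\sum_{j\le q}\frac{(\mathbf u_j'\mathbf e)^2}{k_j}.$$
This is impossible if $V=0$. By (4), the right side has conditional mean $(p+\nu H/\lambda)V$. Markov's inequality given $\mathcal G$ yields (3). $\square$

### Block designs

The lower bounds use the following construction under Assumption 2. Let the active columns be the indicators of the last $r$ rows, and put $n'=n-r$. Suppose column $j\le q$ is the indicator of a set $B_j\subset\{1,\dots,n'\}$ of size $m_j$. Its residual on the true model is
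$$\mathbf v_j=\mathbf 1_{B_j}-(m_j/n')\mathbf 1_{\{1,\dots,n'\}}.$$
This vector is orthogonal to $\mathbf 1$, has entries in $[-1,1]$, and satisfies $\|\mathbf v_j\|^2\le m_j$.

Some candidate of size $r+k_j$ contains $\alpha^c\cup\{j\}$, and it reduces the residual sum of squares by at least $(\mathbf v_j'\mathbf e)^2/m_j$. Writing $b_j=\nu/(\lambda k_j)$, we get
$$(\mathbf v_j'\mathbf e)^2>m_jR/b_j\quad\Longrightarrow\quad\mathcal O_n. \tag{7}$$

A *block design* uses disjoint nonempty sets $B_1,\dots,B_q$ with $\sum m_j\le n'-1$, which ensures full rank. Note that $\sum b_j=\nu H/\lambda$ and $\max b_j=o(n)$. To control rounding we use
$$\sum_j\min(1,b_j)=o(n)\quad\text{if }\gamma_n\to0\text{ or Assumption 3 holds.} \tag{8}$$
The first case is clear. In the second, at most $dn/(\lambda\epsilon)$ indices have $b_j>\epsilon$, so the sum is at most $n\{\epsilon+d/(\lambda\epsilon)\}$ for every $\epsilon>0$.

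Let $Y_l=\|\mathbf e\|^2-e_{I_l}^2$. Given $\mathcal G$ and $I_l$, the other $n-1$ errors are uniformly arranged. The permutation moments above give, on $\{I_l\in B_j\}$,
$$E\big[\{\mathbf v_j'\mathbf e-(1-m_j/n')e_{I_l}\}^2\,\big|\,\mathcal G,I_l\big]\le\frac{1+m_j}{n-2}\,Y_l. \tag{9}$$
Consequently, if $\max m_j=o(n)$, $l$ is fixed and $B_j$ is the block containing $I_l$, then
$$(\mathbf v_j'\mathbf e)^2=e_{I_l}^2+o_P(1)\|\mathbf e\|^2. \tag{10}$$

### Proof of Theorem 3

Put $I=I_1$ and $\eta=\sum_{i\ne I}|e_i|/|e_I|$. Let $U_{(1)}<U_{(2)}$ be the two smallest of the underlying uniform variables. Then
$$\eta\le n\exp\{-(1/U_{(1)}-1/U_{(2)})\}.$$
Now $n^{-1}(1/U_{(1)}-1/U_{(2)})$ converges in law to $1/\Gamma_1-1/\Gamma_2>0$, and $\log\lambda=o(n)$. Hence $n\lambda\eta^2\to0$ in probability.

Fix $\epsilon\in(0,1)$ and let $m_j^*=1+\lfloor(1-\epsilon)b_j\rfloor$. Use the block design with these sizes if their sum is at most $n'-1$. Otherwise decrease them, keeping each positive, until the sum is $n'-1$. This is possible because $q\le n'-2$.

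If $I\in B_j$, the leverage of row $I$ in the full model is $1/m_j$. Therefore
$$|\mathbf v_j'\mathbf e|\ge|e_I|(1-m_j/n'-\eta),\qquad \sqrt R\le|e_I|\big(\sqrt{1-1/m_j}+\eta\big).$$
If $m_j=1$, then $m_jR/b_j\le n\lambda\eta^2e_I^2$. If $m_j\ge2$, then
$$m_jR/b_j\le(1+2\eta)^2\frac{m_j-1}{b_j}e_I^2\le(1+2\eta)^2(1-\epsilon)e_I^2.$$
So outside an event of probability $o(1)$, (7) applies whenever $I$ falls in a block. Since $I$ is uniform, $m_j^*\ge(1-\epsilon)\max(1,b_j)$ and $\epsilon$ is arbitrary,
$$Q_n(F_0)\ge\min\Big\{1,\ \frac1n\sum_j\max(1,b_j)\Big\}-o(1).$$

Finally, $\min\{1,n^{-1}\sum(1+b_j)\}=Q_n^*+o(1)$. The first claim follows from $\max(1,b)\ge(1+b)/2$, and with Theorem 2 it gives the equivalence. The last claim follows from $\max(1,b)=1+b-\min(1,b)$, (8) and Theorem 2. $\square$

### Proof of Lemma 4

We combine a Fourier representation with the Brascamp–Lieb inequality, a device used for small ball probabilities by Rudelson and Vershynin (2015). Ball's (1989) form of the inequality is as follows. Suppose $\mathbf z_i$ are unit vectors in a Euclidean space, $c_i>0$, and $\sum c_i\mathbf z_i\mathbf z_i'$ is the identity. Then $\int\prod f_i(\mathbf z_i'\mathbf x)^{c_i}d\mathbf x\le\prod(\int f_i)^{c_i}$ for integrable $f_i\ge0$. Multiplying each $f_i$ by the normal density gives, for a standard normal vector $\mathbf Z$,
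$$E\prod_if_i(\mathbf z_i'\mathbf Z)^{c_i}\le\prod_i\{Ef_i(Z_1)\}^{c_i}.$$

Apply this in the range of $\mathbf A$. Take $c_i=A_{ii}\le1$, and let $\mathbf z_i$ be the $i$th column of $\mathbf A$ divided by $\sqrt{c_i}$, omitting zero columns. Let $\phi$ be the characteristic function of $F$. Using $|\phi|\le|\phi|^{c_i}$ and then the Cauchy–Schwarz inequality,
$$E\exp\Big(-\frac{\|\mathbf A\mathbf e\|^2}{2x^2}\Big)=E\prod_i\phi\Big(\frac{\sqrt{c_i}\,\mathbf z_i'\mathbf Z}x\Big)\le\prod_i\Big\{E\Big|\phi\Big(\frac{\sqrt{c_i}Z_1}x\Big)\Big|^2\Big\}^{c_i/2}.$$
Put $\tilde G(x)=E\min\{1,(e_1-e_2)^2/x^2\}$. The expectation in braces equals
$$E\exp\{-c_i(e_1-e_2)^2/(2x^2)\}\le1-c_i\tilde G(x)/3.$$
Since $\sum c_i^2\ge\nu^2/n$, Markov's inequality gives
$$P(\|\mathbf A\mathbf e\|\le x)\le2\exp\{-\nu^2\tilde G(x)/(6n)\}.$$

It remains to compare $\tilde G$ with $G$. Choose $b$ with $P(|e_2|\le b)\ge1/2$. On that event $e_1^2\le2(e_1-e_2)^2+2b^2$, so $G(x)\le4\tilde G(x)+4b^2/x^2$. For $x\ge1$ we have $x^2\tilde G(x)\ge\tilde G(1)>0$, because $F$ is nondegenerate. Thus $G/\tilde G$ is bounded on $[1,\infty)$. $\square$

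### Proof of Theorem 5

(a) We have
$$G(x)=P(|e_1|>x)+\frac{\ell(x)}{x^2}=\int_x^\infty\frac{2\ell(t)}{t^3}\,dt.$$
So $-xG'(x)/G(x)=2/(1+\rho(x))$ for almost all large $x$. In the Feller class it follows that $x^\kappa G(x)$ is eventually nonincreasing for some $\kappa>0$.

For large $n$ define $x_n\to\infty$ by $nG(x_n)=1$, and put $\sigma_n^2=x_n^2/n\ge\ell(x_n)$. For fixed $t\ge1$ and large $n$,
$$P(\|\mathbf e\|>tx_n)\le nG(tx_n)\le t^{-\kappa},\qquad nG(x_n/t)\ge t^\kappa. \tag{11}$$
By Lemma 4, $P(\sqrt R\le x_n/t)\le2\exp\{-c(\nu/n)^2t^\kappa\}$. Since $\nu/n$ is bounded away from zero,
$$V/\sigma_n^2=O_P(1),\qquad \sigma_n^2/\hat\sigma^2=O_P(1). \tag{12}$$
By (4) and (5), $E(L\mid\mathcal G)\le HV$. Thus $L/(\lambda\hat\sigma^2)=O_P(H/\lambda)$, which proves (a).

(b) We begin with an observation that is used again for Theorem 7. Take a sequence $x\to\infty$ along which $\rho(x)$ is bounded away from zero. Let $n=\lceil1/P(|e_1|>x)\rceil$, and thin the sequence so that these sample sizes increase strictly. Let $\mathcal E_n\in\mathcal G$ be the event that exactly one $|e_i|$ exceeds $x$. Then, for large $n$,
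$$P(\mathcal E_n)\to\exp(-1),\qquad E(Y_1\mid\mathcal E_n)=\frac{(n-1)\ell(x)}{P(|e_1|\le x)}\le\frac{2x^2}{\rho(x)}. \tag{13}$$

Outside the Feller class we can arrange that $\rho(x)\to\infty$. Set $\lambda_n/H_n=\sqrt{\rho(x)}$ at these sample sizes, and keep this ratio constant between them.

Let $m_j=\lceil q/(2Hk_j)\rceil$, so that $m_j\le q/2+1\le n'/2$. The indices with $k_j>2q/H$ contribute less than $H/2$ to $H$. Hence the sizes $m_j$ of the other indices add up to at least $q/4$. Let $J$ be the first index with $m_1+\dots+m_J\ge q/4$. For $q\ge4$ this sum is at most $q$, and for $j\le J$,
$$m_jk_j\le\frac q{2H}+k_j\le\frac{5q}{2H}.$$

Let columns $1,\dots,J$ be the indicators of disjoint sets $B_j\subset\{1,\dots,q\}$ of these sizes. Let columns $J+1,\dots,q$ complete them to a basis of the vectors supported on $\{1,\dots,q\}$. With the active columns as before, the design has full rank, and the full model fits the first $q$ rows exactly.

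Condition on $\mathcal E_n$ and on $I_1\in B_j$ for some $j\le J$. Then $R\le Y_1$, so (13) gives
$$\frac{m_jR}{b_j}\le\frac{5q}{2\nu}\sqrt{\rho(x)}\,Y_1=o_P(x^2).$$
By (9) and (13), $|\mathbf v_j'\mathbf e|\ge x/2-o_P(x)$. So (7) applies with conditional probability tending to one, and
$$\limsup Q_n(F)\ge\tfrac14\exp(-1)\liminf\gamma_n>0.\qquad\square$$

### Proof of Lemma 6

The first assertions follow from $h_{ik}/k\le\sum_{j\le q}u_{ji}^2/k_j$.

Fix $t\ge1$ and $\omega>1$. Let $\bar m$ be the mean of $e_11\{|e_1|\le tx_n\}$, and put $z_i=e_i1\{|e_i|\le tx_n\}-\bar m$. Both $Ez_1^2$ and $\bar m^2$ are at most $\ell(tx_n)\le t^2\sigma_n^2$. By (11), $\mathbf e=\mathbf z+\bar m\mathbf 1$ outside an event of probability at most $t^{-\kappa}$.

For given $k$ write $\xi_i=h_{ik}z_i^2/k$. Then $\|\mathbf P_k\mathbf z\|^2/k=\max_i\xi_i+D_k$, where
$$D_k=\Big(\sum_i\xi_i-\max_i\xi_i\Big)+\frac1k\sum_{i\ne i'}(\mathbf P_k)_{ii'}z_iz_{i'}.$$
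With the largest term removed, $ED_k^2$ can be bounded without fourth moments. Indeed,
$$\Big(\sum_i\xi_i-\max_i\xi_i\Big)^2\le\sum_i\xi_i\Big(\sum_{i'}\xi_{i'}-\xi_i\Big)=\sum_{i\ne i'}\xi_i\xi_{i'},$$
and the right side has mean at most $(Ez_1^2)^2N(k)^2/k^2$. The second term of $D_k$ has second moment at most $2(Ez_1^2)^2N(k)/k^2$. As $N(k)$ is an integer,
$$ED_k^2\le6t^4\sigma_n^4\{N(k)/k\}^2\le6t^4\sigma_n^4\,d\,N(k)/k.$$

On the grid $\mathcal K=\{1,\omega,\omega^2,\dots\}$,
$$\sum_{k\in\mathcal K}\frac{N(k)}k=\sum_{j\le q}\ \sum_{k\in\mathcal K,\,k\ge k_j}\frac1k\le\frac{\omega H}{\omega-1}.$$
Hence $\sup_{k\in\mathcal K}|D_k|=O_P(\sigma_n^2\sqrt{dH})=o_P(\lambda\sigma_n^2)$.

Every $k\ge1$ has a grid point in $[k,\omega k)$, and $\|\mathbf P_k\mathbf z\|$ is nondecreasing in $k$. When $\mathbf e=\mathbf z+\bar m\mathbf 1$, we have $\mathbf P_k\mathbf e=\mathbf P_k\mathbf z$ and $z_i^2\le\omega e_i^2+\omega\bar m^2/(\omega-1)$. Since $g_i\le1$ and $\lambda\to\infty$, on this event
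$$L\le\omega^2\max_ig_ie_i^2+o_P(\lambda\sigma_n^2).$$
Choose $\omega$ with $\omega^2(1-\epsilon)<1$. Then (5) and (12) give the stated inequality with an extra term $t^{-\kappa}$. Let $t\to\infty$. $\square$

### Proof of Theorem 7

Suppose $\rho(x)\to0$. Then
$$P\big(\max_i|e_i|>x_n\big)\le nP(|e_1|>x_n)=\frac{\rho(x_n)}{1+\rho(x_n)}\to0.$$
Fix $\delta>0$, and for $g_i>0$ define $t_i>0$ by $t_i^2=\delta\lambda\sigma_n^2/g_i$. These numbers tend to infinity uniformly in $i$. If $t_i\le x_n$, then $\ell(t_i)\le\sigma_n^2$, so
$$P(|e_1|>t_i)=\frac{\rho(t_i)\ell(t_i)}{t_i^2}\le\frac{\rho(t_i)g_i}{\delta\lambda}.$$
The sum of these probabilities is $o(H/\lambda)=o(1)$. Indices with $t_i>x_n$ are covered by the first display. Thus $\max_ig_ie_i^2=o_P(\lambda\sigma_n^2)$, and Lemma 6 and (12) give $Q_n(F)\to0$.

Conversely, suppose $\rho(x)\ge\rho_0>0$ along a sequence $x\to\infty$, and take the sample sizes used in (13). Put $w_0=(1+4/\rho_0)^{-1}$. By (13) and Markov's inequality, the event $\{e_{I_1}^2\ge w_0\|\mathbf e\|^2>0\}$ has probability at least $\exp(-1)/2-o(1)$. It is independent of $I_1$.

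Fix $s>\max(1/w_0,\theta)$ and let $m_j=\max(1,\lfloor b_j/s\rfloor)$. For large $n$, $\sum m_j\le q+\nu=n'-1$, so these sizes define a block design. By (8), the blocks with $b_j\ge s$ cover $\nu\theta/s-o(n)$ rows, a fraction of the sample bounded away from zero. For each such block $m_jR/b_j\le\|\mathbf e\|^2/s$. Since $w_0>1/s$, (7) and (10) give $\limsup Q_n(F)>0$. $\square$

### Proof of Theorem 8

By Karamata's theorem $\rho(x)\to(2-a)/a$, so $F$ is in the Feller class. Let $w_l=e_{I_l}^2/\|\mathbf e\|^2$, with $0/0=0$. The tail of $e_1^2$ is regularly varying with index $-\zeta\in(-1,0)$. By LePage, Woodroofe and Zinn (1981), for every fixed $J$,
$$(w_1,\dots,w_J)\to(W_1,\dots,W_J)\quad\text{in distribution.} \tag{14}$$

The function $\psi_a$ is nondecreasing. Keeping each $S_l$ independently with probability $t$, and replacing it by zero otherwise, shows that $\psi_a(t\theta)\ge t\psi_a(\theta)$ for $0<t<1$. Hence $\psi_a$ is continuous on $(0,\infty)$.

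*Upper bound.* We have $\|\mathbf e\|^2-R=n\bar e^2+\sum_{j\le p}(\mathbf u_j'\mathbf e)^2$. By (4), the last sum has conditional mean at most $\gamma_n\|\mathbf e\|^2$. Also
$$\frac{\sqrt n\,|\bar e|}{\|\mathbf e\|}\le\sqrt{J/n}+\Big(\sum_{l>J}w_l\Big)^{1/2}$$
for every $J$. By (14) and $\sum W_l=1$, the left side tends to zero in probability. So $n\hat\sigma^2/\|\mathbf e\|^2\to1$ in probability.

Fix $\epsilon\in(0,1/2)$ and put $s_i=ng_i/\{(1-2\epsilon)\lambda\}$. For large $n$ the average of the $s_i$ is at most $\theta'=(\theta+\epsilon)/(1-2\epsilon)$. Lemma 6 gives
$$P(\mathcal O_n)\le P\Big(\max_lw_ls_{I_l}>1\Big)+o(1).$$
By Markov's inequality, the indices $l>J$ contribute at most $\theta'E\sum_{l>J}w_l$.

For $l\le J$, we may replace $I_1,\dots,I_J$ by independent uniform indices at a cost of at most $J^2/n$. By (14) and Skorokhod's representation, we may also assume that $w_l\le(1+\epsilon)W_l$ for all $l\le J$ with probability tending to one, with both vectors independent of the indices. Therefore
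$$\limsup Q_n(F)\le\psi_a\{(1+\epsilon)\theta'\}+\theta'E\sum_{l>J}W_l.$$
Let $J\to\infty$ and then $\epsilon\to0$.

*Lower bound.* By monotone approximation and thinning, it is enough to consider $S_1$ with finitely many values, $P(S_1>0)<1$ and $ES_1<\theta$. Recall that $\sum b_j/n\to\theta$ and $\max b_j/n\to0$. So we can choose disjoint sets $\mathcal C_s\subset\{1,\dots,q\}$, one for each positive value $s$ of $S_1$, with
$$\frac1n\sum_{j\in\mathcal C_s}b_j\to sP(S_1=s).$$
Put $m_j=\max(1,\lfloor b_j/s\rfloor)$ for $j\in\mathcal C_s$, and $m_j=1$ for all other $j$. Since $q=o(n)$, we have $\sum m_j/n\to P(S_1>0)<1$. These sizes define a block design for large $n$.

Give label $s$ to the rows of $B_j$ when $j\in\mathcal C_s$ and $b_j\ge s$, and label $0$ to all other rows. The labels of $I_1,\dots,I_J$ are independent of $\mathcal G$ and converge in law to $(S_1,\dots,S_J)$. A block with label $s>0$ satisfies $m_jR/b_j\le\|\mathbf e\|^2/s$. By (7), (10) and (14), for every $\epsilon>0$,
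$$\liminf Q_n(F)\ge P\Big(\max_{l\le J}W_lS_l>1+\epsilon\Big).$$
Let $\epsilon\to0$ and $J\to\infty$, and take the supremum over the law of $S_1$.

*Evaluation.* The sequence $(W_l)$ has the Poisson–Dirichlet law with parameters $(\zeta,0)$. By Pitman and Yor (1997), for measurable $f\ge0$,
$$E\sum_lf(W_l)=\frac{\sin\pi\zeta}\pi\int_0^1f(u)\,u^{-1-\zeta}(1-u)^{\zeta-1}du.$$
The derivative of $\{(1-u)/u\}^\zeta$ is $-\zeta u^{-1-\zeta}(1-u)^{\zeta-1}$. Hence, for $s\ge0$,
$$E\,\#\{l:sW_l>1\}=\frac{\sin\pi\zeta}{\pi\zeta}(s-1)_+^\zeta\le C_as,$$
with equality at $s_0=1/(1-\zeta)=2/(2-a)$. A union bound gives $\psi_a(\theta)\le C_a\theta$.

Now let $S_1=s_0$ with probability $\min(1,\theta/s_0)$, and $S_1=0$ otherwise. This shows that $\psi_a(\theta)>0$. If $a\le1$, then $s_0\le2$, so at most one $l$ has $s_0W_l>1$ and the union bound is an equality. If also $\theta\le s_0$, its value is $C_a\theta$. $\square$

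## References

BALL, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* **1376** 251-260.

DARLING, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* **73** 95-107.

FELLER, W. (1967). On regular variation and local limit theorems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2** 373-388.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514-1531.

HOMMEL, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* **25** 423-430.

KIM, Y., KWON, S. and CHOI, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13** 1037-1057.

KNIGHT, K. (1989). Consistency of Akaike's information criterion for infinite variance autoregressive processes. *Ann. Statist.* **17** 824-840.

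LEI, L. and BICKEL, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397-412.

LEPAGE, R., WOODROOFE, M. and ZINN, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* **9** 624-632.

O'BRIEN, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton-Watson trees. *J. Appl. Probab.* **17** 539-545.

PITMAN, E. J. G. (1937). Significance tests which may be applied to samples from any populations. II. *Suppl. J. Roy. Statist. Soc.* **4** 225-232.

PITMAN, J. and YOR, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25** 855-900.

RUDELSON, M. and VERSHYNIN, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594-9617.

SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461-464.

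SHAO, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* **7** 221-264.

WEN, K., WANG, T. and WANG, Y. (2022). Residual permutation test for high-dimensional regression coefficient testing. arXiv:2211.16182.

ZHAO, M. and KULASEKERA, K. B. (2006). Consistent linear model selection. *Statist. Probab. Lett.* **76** 520-530.

ZHENG, X. and LOH, W. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statistica Sinica* **7** 311-325.
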